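# Minimum covers for the Large Set Covering Problem: oracle calls versus certificate size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Large Set Covering Problem, a set $E$ is to be covered using some of $m$ given subsets, and $E$ can only be explored through a minimum-weight oracle. Let $n$ bound the number of inclusion-minimal membership patterns of the elements. The HITTING-SET algorithm of Galinier and Hertz finds a minimum cover with at most $n+1$ oracle calls. Suppose that $c\ge2$ elements suffice to rule out every candidate preceding the first minimum cover in a fixed order. We give a randomized algorithm that always returns a minimum cover and, when $\ln c=o(\ln n)$, makes at most $(\log 2m)^3\exp((1+o(1))\sqrt{\ln n\ln c})$ calls in expectation. If also $\ln\ln n=o(\ln c)$, no algorithm restricted to the oracle has a smaller leading constant in the exponent. Deterministic algorithms need $n-O(\log^4n)$ calls, even when $m$ and $c$ are $O(\log^4n)$. Without any assumption on $c$, we show that $1/t$ is the optimal exponent of $n$ for approximation within a fixed integer factor $t$. All bounds count oracle calls, not running time.

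*Keywords:* Set covering; Implicit hitting sets; Irreducible infeasible sets; Randomized algorithms; Oracle complexity

## 1. Introduction

Consider a non-empty, possibly infinite set $E$ that is the union of $m$ subsets $E_1,\ldots,E_m$. Put $M=\{1,\ldots,m\}$, and call $F(e)=\{i\in M: e\in E_i\}$ the *pattern* of an element $e$. A set $I\subseteq M$ *covers* $K\subseteq E$ if it meets the pattern of every element of $K$. It is a *cover* if it covers $E$. In the *Large Set Covering Problem* (LSCP) of Galinier and Hertz [7], the instance is accessed through two procedures:

- MIN_WEIGHT($\omega$) receives non-negative weights $\omega(i)$, $i\in M$, and returns an element whose pattern has minimum total weight.
- IS-ELEMENT($e,i$) tells whether $i\in F(e)$, for an element $e$ obtained in this way.

The first procedure typically solves an NP-hard problem, and we measure an algorithm by its number of *calls* to it. We write $\tau$ for the minimum size of a cover and $N$ for the number of distinct inclusion-minimal patterns. Thus $N\le\min\{|E|,2^m\}$.

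The HITTING-SET algorithm [7, Property 3] produces a minimum cover. It repeatedly computes a smallest set covering the elements seen so far, and asks for an element that this set misses. Each such element has a new minimal pattern, so there are at most $N+1$ calls. This can be exponential in $m$, even when a few well-chosen elements would settle the problem.

We show that the number of calls is far below $N$ whenever such elements exist. Fix a total order $\prec$ on the subsets of $M$ in which smaller sets come first, and let $I^*$ be the first cover. A *certificate* is a set $K\subseteq E$ that is covered by no set preceding $I^*$. For integers $n\ge c\ge2$, an *$(n,c)$-instance* is an instance with $N\le n$ that has a certificate of at most $c$ elements. Our main result (Property 3) is a randomized algorithm, WINDOW, that always outputs $I^*$ and knows neither $n$ nor $c$. Its expected number of calls on an $(n,c)$-instance is

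$$O\big((\log 2m)^3\,c^{\,\alpha+3\sqrt\alpha+11}\big),\qquad\text{where }\alpha=\sqrt{\ln n/\ln c}. \tag{1}$$

Since $c^\alpha=\exp\sqrt{\ln n\ln c}$, this is $(\log 2m)^3\,n^{o(1)}$ as soon as $c=n^{o(1)}$.

Section 2 relates certificates to constraint satisfaction and to earlier work. Section 3 proves (1). Section 4 gives two lower bounds for algorithms limited to the above procedures. Deterministic algorithms need almost $n$ calls even for polylogarithmic $m$ and $c$. Randomized ones need $c^{(1-o(1))\alpha}$ calls when $\ln\ln n=o(\ln c)$ and $\ln c=o(\ln n)$. Section 5 deals with minimal covers of size at most $t\tau$, and Section 6 concludes.

## 2. Certificates and irreducible infeasible sets

One representative of each minimal pattern gives a certificate, so a smallest certificate has at most $N$ elements. Every certificate has at least $\tau$ elements, because $K$ can be covered with $|K|$ indices. If the minimum cover is unique, the choice of $\prec$ is irrelevant.

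Certificate size is a natural benchmark. For $m\ge2$, an algorithm that is guaranteed to output $I^*$ must have seen a certificate when it stops. Otherwise, deleting all unseen elements would change $I^*$ without invalidating any answer. In particular, if HITTING-SET always selects the first of its optimal hitting sets, then its luckiest run is at least as long as a smallest certificate.

The main application in [7] is to inconsistent constraint satisfaction problems. The elements are the complete assignments, and $E_i$ consists of those violating the $i$th constraint. A minimum cover is then a smallest irreducible infeasible set (IIS) of constraints. With $p$ variables and domains of size at most $k\ge2$, we have $N\le k^p$. If the number of constraints and the size of some certificate are polynomial in $p$, then (1) gives $\exp(O(\sqrt{p\ln k\ln p}))$ calls.

As an illustration, take the 2-colouring problem for the cycle on vertices $1,\ldots,6$ with the chord $26$, an example used in [7]. The pattern of a colouring is its set of monochromatic edges. The minimal patterns are $\{26\}$ and the eight pairs with one edge in $\{12,16\}$ and one in $\{23,34,45,56\}$, so $N=9$. Colourings with patterns $\{26\}$, $\{12,23\}$, $\{12,34\}$, $\{16,45\}$ and $\{16,56\}$ form a certificate. Indeed, the triangle $\{12,16,26\}$ is the only set of at most three edges that meets all five.

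The loop underlying HITTING-SET is now known as the implicit hitting set method [4,15]. It is used to compute smallest unsatisfiable subformulas [11] and, with fractional separation, smallest infeasible subsystems of integer programs [6]. Chandrasekaran et al. [4] point out that its effectiveness depends on which missed set the oracle returns, and they obtain guarantees for feedback vertex sets in random graphs. For the general exact problem, the guarantees we know count all patterns that can be returned (see, e.g., [14, Section 8.5]) or all candidate sets. We know of no earlier bound in terms of a smallest certificate for this oracle.

## 3. An exact solution method

We say that $e$ *eliminates* a set $Y\subseteq M$ if $Y\cap F(e)=\emptyset$. Our algorithms maintain a set $K$ of elements and use MIN_WEIGHT only through the following procedure, which is based on MIN($I,M-I$) from [7].

**Procedure TEST($I$)**

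1. Give weight $m+1$ to the indices in $I$ and weight 1 to the others, and let $e$ be the output of MIN_WEIGHT.
2. If $F(e)\cap I\ne\emptyset$ then return "cover"; else add $e$ to $K$ and return "non-cover".

The answer is correct, since an element eliminating $I$ has weight at most $m$. In the non-cover case, $F(e)$ is a minimal pattern, since a pattern strictly inside it would be lighter. In our upper bounds, the oracle may break ties in any way that depends on the past.

### 3.1. The SLIDE procedure

Let $X$ be a non-empty family of subsets of $M$, regarded as candidates. An element obtained by testing one candidate may eliminate no other. We therefore test unions of candidates.

In the example of Section 2, suppose that the patterns $\{26\}$ and $\{12,23\}$ have been seen. The smallest sets meeting both are $\{12,26\}$ and $\{23,26\}$. Testing the first may produce $\{16,23\}$, which spares the second. Testing their union eliminates both.

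The difficulty is that a union of many random candidates may rarely be a non-cover. The next procedure pays once to find such a union, and then renews its members one at a time. All draws are uniform and independent, with replacement, and $X$ stays fixed throughout.

**Procedure SLIDE($X,j,b$)**

*Input:* a family $X$, a window length $j\ge1$ and a budget $b$

*Output:* elements added to $K$

1. Draw $Y_1,\ldots,Y_j$ from $X$ and call TEST($Y_1\cup\cdots\cup Y_j$). Repeat until the answer is "non-cover"; if $b$ attempts fail then STOP.
2. Repeat $b$ times: draw $Y$ from $X$; if TEST($Y_2\cup\cdots\cup Y_j\cup Y$) = "non-cover" then *accept* $Y$ and set $(Y_1,\ldots,Y_j):=(Y_2,\ldots,Y_j,Y)$.

The procedure makes at most $2b$ calls. Let $q_j$ be the probability that the union of $j$ draws from $X$ is a non-cover, with $q_0=1$.

**Property 1.** *Suppose that $N\le n$, that $q_j>0$, and that $q_{j-1}\le Rq_j$ for a positive integer $R$. If*

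$$b\ge\max\{8/q_j,\ 40jR\,n^{1/j}\},$$

*then, with probability at least $1/4$, the elements found by SLIDE($X,j,b$) eliminate at least a fraction $1/(64jR)$ of $X$.*

**Proof.** We study the process in which Step 1 continues until it succeeds and Step 2 continues forever. The budget is restored at the end.

Let $G\subseteq X^j$ be the set of tuples whose union is a non-cover. It is invariant under permutations of the coordinates. After Step 1, the window $(Y_1,\ldots,Y_j)$ is uniform on $G$. Given $(Y_2,\ldots,Y_j)$, the next accepted set is uniform among those completing this tuple to a member of $G$. This is also the conditional distribution of $Y_1$. By induction and symmetry, the window is uniform on $G$ after every acceptance.

For $y\in X^{j-1}$, let $\pi(y)$ be the fraction of members of $X$ that complete $y$ to a member of $G$. Then $(Y_2,\ldots,Y_j)=y$ has probability $\pi(y)/(q_j|X|^{j-1})$. If $\pi(y)>0$, the union of the sets in $y$ is a non-cover. Hence the expected number of draws needed for each acceptance is

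$$\sum_{y:\,\pi(y)>0}\frac{\pi(y)}{q_j|X|^{j-1}}\cdot\frac1{\pi(y)}\le\frac{q_{j-1}}{q_j}\le R .$$

Divide Step 2 into consecutive *laps*, each ending with its $j$th acceptance. A lap has at most $jR$ draws in expectation. Put

$$\ell=8jR,\qquad \varepsilon=\frac1{8\ell},\qquad p=\varepsilon n^{-1/j}.$$

For $U\subseteq X$, write $\mu(U)=|U|/|X|$. For a minimal pattern $F$, let $A_F=\{Y\in X:Y\cap F=\emptyset\}$.

Fix a lap, and let $U$ consist of the members of $X$ eliminated by the elements that the procedure found before this lap. Consider the next $\ell$ draws from the start of the lap, possibly extending beyond its end. Given the past, these draws are uniform and independent. Call the lap *bad* if one of the following occurs:

(a) the lap has more than $\ell$ draws;

(b) $\mu(U)<\varepsilon$ and one of the $\ell$ draws is in $U$;

(c) for some minimal pattern $F$ with $\mu(A_F-U)<p$, at least $j$ of the $\ell$ draws are in $A_F-U$.

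Event (a) has probability at most $1/8$ by Markov's inequality. Event (b) has probability at most $\ell\varepsilon=1/8$. Event (c) has probability at most $n(\ell p)^j=8^{-j}$. So each lap is bad with probability at most $3/8$.

Suppose that the lap is not bad and that $\mu(U)<\varepsilon$. Its last call tests the union of the $j$ sets accepted during the lap, and returns an element with a minimal pattern $F$. These $j$ sets are in $A_F$. Since (a) and (b) fail, they are among the $\ell$ draws and lie outside $U$. Since (c) fails, $\mu(A_F-U)\ge p$. The lap thus increases the eliminated fraction by at least $p$.

Now take the first $L=\lceil4n^{1/j}\rceil\le5n^{1/j}$ laps. By Markov's inequality, with probability at least $1/2$ fewer than $3L/4$ of them are bad. In that case at least $L/4\ge\varepsilon/p$ are not bad, and the eliminated fraction reaches $\varepsilon=1/(64jR)$.

Finally, Step 1 needs more than $b$ attempts with probability at most $1/(q_jb)\le1/8$. The $L$ laps need more than $b$ draws with probability at most $LjR/b\le1/8$. The total probability of failure is at most $3/4$. □

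A small certificate guarantees that some window length works well. For an $(n,c)$-instance, with $\alpha$ as in (1), define

$$a=\lceil\alpha\rceil,\qquad g=\lceil\sqrt a\,\rceil,\qquad B=80a\,c^{a+g+1},\qquad \varepsilon_0=\frac{1}{128a\,c^{g+1}} .$$

**Property 2.** *Consider an $(n,c)$-instance and a non-empty family $X$ of sets preceding $I^*$. There is a $j\le\log_2B$ such that, for every $b\ge B$, SLIDE($X,j,b$) eliminates at least a fraction $\varepsilon_0$ of $X$ with probability at least $1/4$.*

**Proof.** Every member of $X$ is eliminated by an element of the certificate. Some single element therefore eliminates at least a fraction $1/c$ of $X$, and $q_j\ge c^{-j}$ for all $j$. As $a\le g^2$,

$$\prod_{j=a}^{a+g-1}\frac{q_{j-1}}{q_j}=\frac{q_{a-1}}{q_{a+g-1}}\le c^{a+g-1}\le c^{g(g+1)} .$$

So one of these $g$ values of $j$ satisfies $q_{j-1}\le c^{g+1}q_j$. For this value we have $j\le2a$, $j\le\log_2B$, $1/q_j\le c^{a+g}$ and $n^{1/j}\le n^{1/\alpha}=c^\alpha\le c^a$. Apply Property 1 with $R=c^{g+1}$. □

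Taking unions of random sets is an idea of Alon and Frankl [1]. The estimate for event (c) adapts the "bad set" argument of Hunter et al. [10, Theorem 1.10 and Lemma 1.11]. They balance two terms similar to ours in order to find large cross-disjoint subfamilies. Informally, a direct use of their argument would draw a fresh tuple for every call and cost about the product $c^jn^{1/j}$, which leads to $c^{2\alpha}$. Sliding the window, which is a Gibbs sampling step [8], replaces the product by roughly the sum $c^j+n^{1/j}$.

### 3.2. The WINDOW algorithm

The algorithm knows neither the right budget, nor the right window length, nor which candidates precede $I^*$. It varies all three.

**Algorithm WINDOW**

*Input:* a cover $M=\{1,\ldots,m\}$

*Output:* the minimum cover $I^*$

1. Set $K:=\emptyset$ and $s:=1$;
2. Let $X$ be the family of minimum-size sets covering $K$, and let $I$ be its first member; if TEST($I$) = "cover" then STOP with output $I$;
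3. Let $b$ be the largest power of 2 dividing $s$;
4. While $X\ne\emptyset$ do
   - call SLIDE($X,j,b$) for $j=1,\ldots,1+\log_2b$;
   - draw $J$ from $X$ and set $X:=\{Y\in X:Y\prec J\}$;
5. Set $s:=s+1$ and go to Step 2.

**Property 3.** *Algorithm WINDOW always stops with output $I^*$. On an $(n,c)$-instance, its expected number of calls is*

$$O\big((\log 2m)^3\,c^{\,\alpha+3\sqrt\alpha+11}\big),\qquad \alpha=\sqrt{\ln n/\ln c},$$

*where the implied constant is absolute.*

**Proof.** The set $I$ in Step 2 is the first set covering $K$. Since $I^*$ covers $K$, we have $I\preceq I^*$, with equality if $I$ is a cover. If $I$ is not a cover, Step 2 adds an element with a new minimal pattern. The algorithm therefore stops with $I^*$ after at most $N+1$ iterations, an iteration being an execution of Steps 2–5.

The *level* $h$ of an iteration is the common size of the members of $X$ at Step 2. Levels never decrease, $h\le\tau\le c$, and $|X|\le m^h$. Let $Z$ consist of the members of this family that precede $I^*$, and put $z=|Z|$. The iteration is the last one exactly when $z=0$. Call it *long* if $b\ge B$. Call it *successful* if it is the last one or if it eliminates at least $\varepsilon_0z/2$ members of $Z$.

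We first show that a long iteration is successful with probability at least $1/8$, whatever the past. Assume $z\ge1$. The family $Z$ and the successive families in Step 4 are initial segments of the original $X$. Each pass replaces the current size $x$ by a uniform member of $\{0,\ldots,x-1\}$. The first size not exceeding $z$ is thus equal to $z$ if $X=Z$ initially, and is uniform on $\{0,\ldots,z\}$ otherwise. With probability at least $1/2$, it is at least $z/2$. The corresponding family is contained in $Z$, and Step 4 tries on it the window length given by Property 2. This proves the claim.

We next bound the number of iterations. Put $\lambda=1+\ln m$. While the level is unchanged, $Z$ only shrinks. At level $h$ there are therefore at most $1+2\varepsilon_0^{-1}h\ln m$ successful iterations, apart from the last iteration of the algorithm. In total, there are at most

$$T=\lceil5c^2\lambda/\varepsilon_0\rceil$$

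successful iterations. It follows that, from any point of the run, the expected number of further long iterations is at most $8T$.

Let $b_0$ be the smallest power of 2 with $b_0\ge B$, and put $S=16Tb_0$. Any $S$ consecutive iterations include $16T$ long ones. By Markov's inequality, the algorithm stops within the next $S$ iterations with probability at least $1/2$, whatever the past. Hence iteration $iS+1$ is reached with probability at most $2^{-i}$.

It remains to count calls. If $|X|=x$ at Step 2, the expected number of passes through Step 4 is

$$1+\tfrac12+\cdots+\tfrac1x\le1+h\ln m\le c\lambda .$$

Given the past, an iteration with budget $b$ thus makes at most $3c\lambda b(1+\log_2b)$ calls in expectation. Each power $2^i$ is the budget of at most $y/2^i$ of the first $y$ iterations. The budgets of these iterations therefore sum to at most $y(1+\log_2y)$. The expected total number of calls is at most

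$$\sum_{i\ge0}2^{-i}\cdot3c\lambda\,(i+1)S\,\big(1+\log_2((i+1)S)\big)^2=O(c\lambda S\log^2S).$$

Here $S=O(\lambda a^2c^{a+2g+4})$, and so $\log^2S=O(\lambda a^2c)$. The total is $O(\lambda^3a^4c^{a+2g+6})$. We conclude using $a\le\alpha+1$, $g\le\sqrt\alpha+2$ and $a^4=O(2^{\sqrt\alpha})$. □

Counting the surviving candidates is the familiar halving argument of learning theory [12]. The budget schedule is in the spirit of the universal restart strategy of Luby et al. [13].

Like HITTING-SET, the algorithm has to solve explicit hitting set problems. If $\prec$ is lexicographic within each size, every draw is a uniform solution of an explicit NP search problem. Such a solution can be generated in expected polynomial time with an NP oracle [2]. Only non-emptiness tests, first members and draws are needed, so $X$ never has to be listed.

## 4. Lower bounds on the number of calls

In this section an algorithm may know $m$, $n$, $c$ and $\prec$. It may perform unlimited computation and use arbitrary non-negative real weights. It only has to output some minimum cover. Elements are identified with their patterns, and a fixed tie-breaking rule for MIN_WEIGHT is part of the instance.

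### 4.1. A family of instances

Take positive integers $r,v,d,u$ with $d<v$, and a real number $0<\rho<1$. Write $[x]=\{1,\ldots,x\}$. Let $C=[r]\times[v]$ be a set of *cells*, and put $\beta=rv$. The index set is $M=C\times[\beta]$. It consists of $\beta$ copies of $C$, and $m=\beta^2$. For a word $x\in[v]^r$, put

$$P_x=\{(\ell,x_\ell):\ell\in[r]\},\qquad I_x=P_x\times[\beta].$$

We use three kinds of patterns.

- The *structural* patterns are the sets $\{(\ell,y,i):y\in[v]\}$ for all $\ell$ and $i$, and the sets $\{(\ell,y,i)\}\cup\{(\ell,y',1):y'\ne y\}$ for all $\ell$, $y$ and $i\ge2$. There are at most $2m$ of them.
- The *decoys* are the sets $(C-Z)\times\{i\}$, where $Z\subseteq C$, $|Z|=dr$ and $i\in[\beta]$.
- The *hidden* patterns are $H_1\times[\beta],\ldots,H_u\times[\beta]$. Each cell is placed in each $H_k$ independently with probability $1-\rho$.

Choose $x^*\in[v]^r$ uniformly and independently of the sets $H_k$. Let $E$ consist of those patterns above that meet $I_{x^*}$. Ties are broken by a fixed order on the structural patterns and decoys, with hidden patterns last. The purpose of the copies is to make some decoy at least as light as all hidden patterns for almost every outcome, however the weights are fixed.

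**Property 4.** *Fix a deterministic algorithm and an integer $Q\ge0$, and put*

$$\Delta=Q\big((d/v)^r+u\rho^{dr}\big)+v^{-r}+v^r\exp\big(-u\rho^r(1-\rho)\big).$$

*With probability at least $1-\Delta$, both of the following hold:*

(i) *$I_{x^*}$ is the unique minimum cover, and the at most $2m+u$ structural and hidden patterns in $E$ form a certificate;*

(ii) *the algorithm does not output $I_{x^*}$ within $Q$ calls.*

*Moreover, on this event one can delete all but at most $Q$ decoys while preserving (i) and (ii).*

**Proof.** Every $I_x$ meets all structural patterns. Conversely, let $I$ meet them all and have size at most $r\beta$. The $r\beta$ structural patterns of the first form are disjoint, so $I$ contains exactly one index from each. If $x$ is the word selected in copy 1, the patterns of the second form force $(\ell,x_\ell,i)\in I$ for all $\ell$ and $i$. Hence $I=I_x$.

For $x\ne x^*$, a given $H_k$ misses $P_x$ and meets $P_{x^*}$ with probability at least $\rho^r(1-\rho)$. Thus, except with probability at most $v^r\exp(-u\rho^r(1-\rho))$, every $I_x$ with $x\ne x^*$ is eliminated by a hidden pattern in $E$. Since $I_{x^*}$ is a cover, this gives (i), whichever decoys are present.

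For a weighting $\omega$, define the *reference answer* to be the first lightest pattern among all structural patterns and all decoys. It does not depend on $x^*$ or on the sets $H_k$. It is the true answer provided that it belongs to $E$ and that no hidden pattern is strictly lighter. We bound the probabilities that these conditions fail for a fixed $\omega$.

Structural patterns always belong to $E$. A decoy $(C-Z)\times\{i\}$ is absent only if $P_{x^*}\subseteq Z$. If $Z$ has $z_\ell$ cells with first coordinate $\ell$, this has probability $\prod_\ell(z_\ell/v)\le(d/v)^r$, by the inequality of arithmetic and geometric means.

For the second condition, give each cell the sum of the weights of its $\beta$ copies. Let $Z_\omega$ consist of $dr$ heaviest cells, and let $\theta$ be the least weight of a cell in $Z_\omega$. The $\beta$ decoys $(C-Z_\omega)\times\{i\}$ together have the same weight as the cells outside $Z_\omega$, which is at most $\beta\theta$. So the reference answer has weight at most $\theta$. If $H_k$ meets $Z_\omega$, then $H_k\times[\beta]$ has weight at least $\theta$. The probability that some $H_k$ misses $Z_\omega$ is at most $u\rho^{dr}$.

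Now run the algorithm for at most $Q$ calls, giving it the reference answers. This run is independent of the instance. Except with probability at most $Q((d/v)^r+u\rho^{dr})$, both conditions hold at all its calls, so it coincides with the true run. Its output, if any, equals $I_{x^*}$ with probability at most $v^{-r}$. This gives (ii). Deleting the decoys that were not returned changes none of these answers. □

### 4.2. Deterministic algorithms

**Property 5.** *Let $n$ be sufficiently large, and put $r=\lceil\log_2n\rceil+6$, $m=16r^4$ and $c=33r^4$. Every deterministic algorithm that finds a minimum cover of all $(n,c)$-instances with $m$ subsets makes more than $n-c$ calls on one of them, with $|E|\le n$.*

**Proof.** Take $d=2r$, $v=4r$, $u=r^4$, $\rho=2^{-1/r}$ and $Q=n-c$. Then $\beta^2=m$ and $2m+u=c$. For large $n$,

$$(d/v)^r+u\rho^{dr}=2^{-r}+r^44^{-r}\le\frac1{32n}.$$

Since $1-\rho\ge1/(2r)$, the last term of $\Delta$ is at most $(4r)^r\exp(-r^3/4)$, which tends to 0. Thus $\Delta<1$. Choose an outcome satisfying Property 4 and delete decoys as it permits. At most $c+Q=n$ elements remain, and the algorithm does not find the minimum cover within $Q$ calls. □

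This applies to HITTING-SET with any deterministic hitting set solver. It also applies to every deterministic refinement that accesses the instance only through the two procedures. On the same instances, Property 3 shows that WINDOW makes at most $\exp((2+o(1))\sqrt{\ln n\ln\ln n})$ calls in expectation.

### 4.3. Randomized algorithms

**Property 6.** *For every $0<\eta<1$ there is an $A$ with the following property. Let $n\ge c\ge2$ be integers with $(\ln n)^A\le c\le n^{1/A}$. There is an $m\le A(\ln n)^2$ such that every randomized algorithm making at most*

$$\exp\big((1-\eta)\sqrt{\ln n\ln c}\,\big)$$

*calls fails to output a minimum cover, with probability at least $9/10$, on some $(n,c)$-instance with $m$ subsets and $|E|\le n$.*

**Proof.** Put $\delta=\eta/4$, $\nu=\ln n$ and $\sigma=\sqrt{\ln n\ln c}$. With $\alpha$ as in (1), we have $\sigma=\alpha\ln c$ and $\alpha\sigma=\nu$. Fix an integer $w\ge2$ with $\ln w\ge(1-\delta)(1+\ln w)$, and take

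$$d=\lfloor\alpha\rfloor,\quad v=wd,\quad r=\Big\lfloor\frac{(1-\delta)\sigma}{1+\ln w}\Big\rfloor,\quad \rho=c^{-(1-\delta)/r},\quad u=\lfloor c/2\rfloor .$$

The hypotheses give $\alpha\ge\sqrt A$ and $n\ge2^A$. Hence $\alpha$, $\sigma$, $\nu$ and $r$ tend to infinity with $A$, uniformly in $n$ and $c$. We take $A$ sufficiently large in terms of $\eta$.

We first check the size of the instance. Since $dr(1+\ln w)\le(1-\delta)\nu$, we have $\beta\le w\nu$. So $m\le w^2\nu^2$ and $2m+u\le c$. The number of decoys is

$$\beta\binom{wdr}{dr}\le\beta\exp\big(dr(1+\ln w)\big)\le w\nu\,n^{1-\delta}.$$

Thus $|E|\le c+w\nu n^{1-\delta}\le n$.

We now bound $\Delta$ for $Q=\lfloor\exp((1-4\delta)\sigma)\rfloor$. We have

$$(d/v)^r=w^{-r}\le w\exp(-(1-\delta)^2\sigma)\le w\exp(-(1-2\delta)\sigma).$$

Once $\alpha\ge2/\delta$, we also have

$$u\rho^{dr}\le c^{1-(1-\delta)d}\le c^{2-(1-\delta)\alpha}\le\exp(-(1-2\delta)\sigma).$$

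The first term of $\Delta$ is therefore at most $(w+1)\exp(-2\delta\sigma)$, and the second is at most $2^{-r}$.

For the third term, $\rho\le2^{-1/r}$ and $r\le\nu$ give $1-\rho\ge1/(2\nu)$. Once $A\delta\ge4$,

$$u\rho^r(1-\rho)\ge\frac{c^\delta}{6\nu}\ge\frac{\nu^3}6,$$

whereas $r\ln v\le\beta\le w\nu$. All three terms tend to 0, so $\Delta\le1/10$.

Apply Property 4 to each fixed choice of the algorithm's random bits. Averaging gives an instance satisfying (i) on which (ii) holds with probability at least $9/10$. □

Properties 3 and 6 determine the optimal worst-case expected number of calls to be

$$\exp\big((1+o(1))\sqrt{\ln n\ln c}\,\big)$$

when $\ln\ln n=o(\ln c)$ and $\ln c=o(\ln n)$, over instances with $m$ at most polynomial in $\ln n$ (and allowing $m$ up to $(\ln n)^3$, say).

Negative weights do not help against these lower bounds. Add to $E$ all supersets of its patterns, which changes neither $N$ nor the covers. A signed weighting can then be answered by first answering its positive part, and then adding all indices of negative weight. Properties 5 and 6 thus hold for signed weights, without the condition $|E|\le n$.

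## 5. Finding a minimal cover of guaranteed size

Applied to a cover $I$, the INSERTION algorithm [7, Property 2] returns an inclusion-minimal cover contained in $I$, using at most $|I|+1$ calls. It gives no guarantee relative to $\tau$. Testing unions provides such a guarantee on every instance, whatever the size of its certificates.

**Algorithm UNION**

*Input:* a cover $M$ and an integer $t\ge1$

*Output:* a minimal cover of size at most $t\tau$

1. Set $K:=\emptyset$;
2. Draw $t$ sets from the family $X$ of minimum-size sets covering $K$, and let $I$ be their union;
3. If TEST($I$) = "non-cover" then go to Step 2;
4. Apply INSERTION to $I$.

**Property 7.** *Algorithm UNION produces a minimal cover of size at most $t\tau$. Its expected number of calls is $O(N^{1/t}\tau^2\log 2m+t\tau)$.*

**Proof.** The members of $X$ have a common size $h\le\tau$, so $|I|\le t\tau$. Put $p=(2N)^{-1/t}$, and call a minimal pattern *weak* if it is disjoint from less than a fraction $p$ of the members of $X$. The probability that some weak pattern is disjoint from all $t$ draws is at most $Np^t=1/2$. So, with probability at least $1/2$, Step 3 either finds a cover or eliminates at least a fraction $p$ of $X$. The latter can happen at most $1+p^{-1}h\ln m$ times for a given $h$. Sum over $h\le\tau$ and add the calls of Step 4. □

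In particular, ratio 2 costs about $\sqrt N$ calls, up to factors polynomial in $m$. Logarithmic ratios are classically obtained by reweighting [3]. Trade-offs involving a root of the number of elements also occur for streaming set cover [9], where elements can be sampled at random. Here the oracle chooses them.

A standard hidden-set argument (compare [5]) shows that the exponent is optimal.

**Property 8.** *Fix an integer $t\ge1$ and $0<\eta<1$. For infinitely many $n$, there is an $m=O(\log n)$ such that every randomized algorithm making at most $n^{(1-\eta)/t}$ calls fails to output a cover of size at most $t\tau$, with probability at least $9/10$, on some instance with $m$ subsets and $|E|\le n$.*

**Proof.** Fix an integer $w\ge2$ with $\ln w>(1-\eta)(1+\ln w)$. For a large integer $\tau$, put $m=wt\tau$ and $n=\lfloor\exp(t\tau(1+\ln w))\rfloor$. Choose a uniform set $J\subseteq M$ of size $\tau$. Take as patterns the sets $M-Z$ with $|Z|=t\tau$ and $J\not\subseteq Z$. There are at most $\binom m{t\tau}\le n$ of them. A set of size at most $t\tau$ is a cover exactly when it contains $J$.

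A fixed set of size at most $t\tau$ contains $J$ with probability at most $w^{-\tau}$. As in Property 4, compare the true run with a reference run in which all sets $M-Z$ with $|Z|=t\tau$ are available. An algorithm making $Q$ calls succeeds with probability at most $(Q+1)w^{-\tau}$. For $Q\le n^{(1-\eta)/t}$, this tends to 0 as $\tau$ grows. Averaging over $J$ gives the required instance. □

## 6. Conclusion

The HITTING-SET algorithm, like every deterministic method limited to the LSCP procedures, may have to generate almost all minimal patterns even when a polylogarithmic number of them certify the optimum. The WINDOW algorithm obtains the same guarantee of optimality with $(\log 2m)^3\exp((1+o(1))\sqrt{\ln n\ln c})$ expected calls whenever $\ln c=o(\ln n)$. The leading constant in the exponent is optimal if also $\ln\ln n=o(\ln c)$. For approximation within a fixed integer factor $t$, the optimal exponent of $n$ is $1/t$.

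These results are asymptotic, and we have not tested the algorithms experimentally. The lower bounds do not apply to methods that inspect the constraints of a particular problem, such as the edges of a graph to be coloured. Two questions remain open: whether the factor $c^{O(\sqrt\alpha)}$ in (1) can be reduced to $c^{O(1)}$, and what the exact exponent is when $c$ is a fixed power of $n$.
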